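# Which Convex Service Costs Can Be Regularized? A Characterization for Online Covering With Switching Costs and Look-Ahead

Claude

*Autonomous unpublished manuscript*

***Abstract*— In online convex optimization (OCO) with switching costs, regularization gives a competitive ratio logarithmic in the number $N$ of variables when service costs are linear and constraints are of covering type. For general convex costs, the optimal ratio is linear in $N$. We locate the boundary between these two behaviors. To each convex service cost we attach a number $\kappa\in[2,\infty]$, its sharing index, defined by a two-point inequality. We give an algorithm, Tail Regularization with Look-Ahead (TRLA), that is $O(\kappa^2\log N)$-competitive on every horizon. A variant is $O(\kappa\log(NT))$-competitive on horizon $T$. Conversely, for every nondecreasing convex cost, sums of sufficiently many copies force a ratio of $\Omega(\kappa)$, whatever the look-ahead. Hence each such cost leads to an optimal ratio that is either $\Theta(\log N)$ or $\Omega(\sqrt N)$. The index equals 2 for all separable convex costs, time-varying capacities, monotone norms and monotone submodular convex costs. For these, TRLA attains the order-optimal ratio $1+O(\min\{\log N,\ r_{\rm co}/(K+1)\})$, where $r_{\rm co}$ is the coefficient ratio and $K$ is the look-ahead window size.**

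***Index Terms*— Competitive analysis, convex service costs, covering constraints, look-ahead, regularization, switching costs.**

## I. Introduction

Many resource-provisioning tasks are instances of online convex optimization (OCO) with switching costs [1], [2], [3]. In each time-slot, an operator chooses the amounts of $N$ resources so as to cover the current demand. The operator pays a service cost for holding the resources and a switching cost for increasing them. An online algorithm is judged by its competitive ratio against the best decisions in hindsight.

Consider serverless computing, the case study of Shi, Lin and Jiao [1]. A request can be served by several types of instances, which gives a covering constraint, and each cold start gives a switching cost. The service cost, however, is rarely linear. An instance type may become steeply more expensive near a quota, the quota may change over time, and several types may draw on one pool of memory or power.

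The linear case is well understood. The regularization method of Buchbinder, Chen and Naor [3] is $O(\log N)$-competitive. With a look-ahead window of size $K$, Averaging Fixed Horizon Control (AFHC) [2] has ratio $1+r_{\rm co}/(K+1)$, where the coefficient ratio $r_{\rm co}$ compares switching costs with service costs. The RLA algorithm of [1] combines the two approaches, and [1] proves a lower bound of $1+\Omega(\min\{\log N, r_{\rm co}/(K+1)\})$. For arbitrary convex costs the picture is very different. Sellke's algorithm is $O(N)$-competitive [4], and Christianson has shown that this is optimal in every norm [5].

Much less is known between these extremes. Shi, Lin and Jiao ask whether regularization extends to convex service costs, and to upper bounds on sums of variables [1, Sec. IX]. Even for separable convex costs under general covering constraints, we know of no earlier bound in terms of $N$ alone that improves on $O(N)$.

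We answer both questions through one quantity. The **sharing index** of a nondecreasing convex cost $h$ is the least $\kappa\ge2$ such that

$$h\Big(\frac{u+v}{2}+\frac{|u-v|}{\kappa}\Big)\le\frac{\kappa}{2}\big(h(u)+h(v)\big)\quad\text{for all }u,v,$$

where the absolute value is coordinatewise. It measures the price of hedging between two plans by slightly over-provisioning wherever they disagree. Steepness alone does not raise the index. For example, $e^{x_1}+e^{x_2}$ has index 2, whereas the mild overage fee $[x_1+x_2-1]^+$ has index $\infty$.

Our first contribution is a lower bound for *each individual* cost function. For every nondecreasing convex $h$, a sum of $m$ copies of $h$ forces a ratio of $\Omega(\min\{\kappa,\sqrt m\})$, for any look-ahead (Sec. III).

Our second and main contribution is an algorithm, Tail Regularization with Look-Ahead (TRLA), with competitive ratio

$$\min\Big\{1+O\Big(\frac{r_{\rm co}}{K+1}\Big),\ O(\kappa^2\log N)\Big\}$$

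(Secs. IV and V). The bound does not depend on the horizon, the capacities or the constraint coefficients. If a horizon $T$ is given, the second term can be replaced by $O(\kappa\log(NT))$ (Sec. VI). *Thus the sharing index characterizes the nondecreasing convex service costs for which logarithmic ratios are possible.* For index 2, the guarantee improves from $O(N)$ to the optimal $O(\log N)$, and it matches the lower bound of [1] up to an absolute constant for all $r_{\rm co}$ and $K$.

TRLA maintains a probability distribution over decisions and regularizes its *tail probabilities*. The main difficulty is caused by rare events. Entropic regularizers need an additive shift, which hides small probabilities, and a hidden event can still dominate a mean. We use a power regularizer instead. We then show that one reweighting of the distribution raises all of its tails to the same power, up to a small relative error. The same tools handle multi-tier systems, and problems with arbitrary packing constraints (Sec. VII).

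The closest earlier result is by Bansal and Coester [6]. They obtain $O(\log N)$ for metric allocation on weighted stars, where separable convex costs are coupled by one fixed budget. Sec. VII extends this bound to any number of time-varying budgets. Bhattacharya, Buchbinder, Levin and Saranurak [7] handle mixed packing and covering constraints without service costs. They violate the packing constraints by a factor $1+\varepsilon$ and obtain ratio $O(\varepsilon^{-1}\log(N/\varepsilon))$. Online covering with convex objectives [8] is a different model, in which variables never decrease and the ratio depends on the degree of the objective.

Several of our ingredients have precedents. Paying for movement with multiplicative slack comes from [7]. Distributions over the line were used for one-dimensional OCO in [9], and power regularizers are standard in online learning [10]. Our use of look-ahead combines the averaging of [2] with the synchronization points of [11]. The adversary of Sec. III adapts the Hadamard instance of [12], which is also used in [7].

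## II. Problem Formulation

### A. OCO With Switching Costs

At each time $t=1,\dots,T$, a service cost $f_t:\mathbb R_+^N\to[0,\infty]$ is revealed and a decision $x(t)\in\mathbb R_+^N$ is chosen. We set $x(0)=0$. Each $f_t$ is finite somewhere and is a finite sum of *terms*. A term is a convex, lower semicontinuous function with values in $[0,\infty]$ that depends on at most $d$ variables. One may always take $d=N$.

A constraint is a term with values $0$ and $\infty$. In particular, a *covering constraint* $\sum_n b_nx_n\ge a$, with all $b_n\ge0$, is a nonincreasing term.

Given switching-cost coefficients $w_n>0$, let

$$W(x,y)=\sum_n w_n[y_n-x_n]^+,\qquad \|x\|=\sum_n w_n|x_n|.$$

The function $W$ obeys the triangle inequality, and $W(x,y)+W(y,x)=\|x-y\|$. The total cost is

$$\mathrm{Cost}(x)=\sum_{t=1}^T\big\{f_t(x(t))+W(x(t-1),x(t))\big\}.$$

We write $\mathrm{OPT}(t)$ for the optimal offline cost of the first $t$ slots, and $\mathrm{OPT}=\mathrm{OPT}(T)$.

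### B. Look-Ahead Model and Performance Metric

At time $t$, an algorithm with look-ahead $K\ge0$ knows $f_1,\dots,f_{t+K}$, or sees that the input ends earlier. Its competitive ratio $\mathrm{CR}$ is the supremum of $\mathrm{Cost}/\mathrm{OPT}$ over the inputs considered.

We define the coefficient ratio $r_{\rm co}\in[0,\infty]$ as the least number such that

$$\|x-y\|\le r_{\rm co}\,\big(f_t(x)+f_t(y)\big)\tag{1}$$

whenever $f_t(x)$ and $f_t(y)$ are finite. For linear costs $\sum_nc_n(t)x_n$, it is at most $\max_{n,t}w_n/c_n(t)$, the quantity used in [1].

Let $N\ge2$ be a power of two and let $r\ge1$. By [1, Theorem 1], on inputs with linear costs, covering constraints and coefficient ratio at most $r$, every online algorithm has

$$\mathrm{CR}\ge1+\frac{\log_2N}{2\left[1+\frac1r((K+1)\log_2N+1)\right]}\ge1+\frac16\min\Big\{\log_2N,\frac{r}{K+1}\Big\}.\tag{2}$$

### C. The Sharing Index

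We now define the index for all terms, monotone or not.

*Definition 1:* The sharing index $\kappa(h)$ of a term $h$ is the least $\kappa\ge2$ such that

$$h\Big(\frac{u+v}2+\Delta\Big)\le\frac\kappa2\big(h(u)+h(v)\big)\quad\text{for all }u,v\ge0\text{ and }0\le\Delta\le\frac{|u-v|}{\kappa}.\tag{3}$$

If there is no such $\kappa$, then $\kappa(h)=\infty$.

Condition (3) weakens as $\kappa$ grows, and the least value is attained by lower semicontinuity. The condition is preserved by sums, positive multiples and rescaling of the variables. Table I lists the main examples.

**TABLE I. Sharing indices**

| Term | Index |
|---|---|
| Any nonincreasing term, e.g., a covering constraint or a delay penalty | $2$ |
| Any term in one variable, e.g., a capacity $x_n\le C_n(t)$ | $2$ |
| A monotone norm of $[x-b]^+$, or a nondecreasing submodular term | $2$ |
| A nondecreasing term with $h(\lambda x)\le\lambda^ph(x)$ for all $\lambda\ge1$, where $p\ge2$ | $O(p/\log p)$ |
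| $(x_1+x_2)^p$ | $\Theta(p/\log p)$ |
| $[x_1+x_2-1]^+$, or the constraint $x_1+x_2\le1$ | $\infty$ |

The first two rows follow from convexity. For nondecreasing $h$, index 2 means $h(\max\{u,v\})\le h(u)+h(v)$, which gives the third row. In the fourth row $\Delta\le(u+v)/\kappa$, so $(1+2/\kappa)^p\le\kappa$ suffices. The lower estimates in the last two rows come from $u=(1,0)$ and $v=(0,1)$.

## III. A Lower Bound

We first show that a large sharing index is always an obstruction.

*Theorem 1:* Let $h$ be a nondecreasing term in $k$ variables. Let $32\le\kappa<\kappa(h)$, $m\ge100$ and $K\ge0$. Split $N=km$ variables into blocks $x^{(1)},\dots,x^{(m)}$. There are coefficients $w_n>0$ and a constant $c>0$ such that, under the fixed service cost $c\sum_ih(x^{(i)})$ and time-varying covering constraints, every online algorithm, even a randomized one, has

$$\mathrm{CR}\ge\frac{\sqrt J}{48},\qquad J=\Big\lfloor\min\Big\{\frac{\kappa^2}{1024},\frac m{100}\Big\}\Big\rfloor .$$

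Two consequences are worth noting.

(i) If $\kappa(h)=\infty$, the ratio is $\Omega(\sqrt{N/k})$. Thus the guarantee of [1] cannot extend to sum-capacity constraints, even fixed ones on disjoint pairs of variables.

(ii) Replacing such a constraint by a linear penalty for exceeding it does not help, since the index remains infinite.

*Proof of Theorem 1:* **Extracting a shared budget from $h$:** There are $u,v\ge0$ such that $z=\frac{u+v}2+\frac{|u-v|}\kappa$ satisfies $h(z)>\frac\kappa2(h(u)+h(v))$. Extend $h$ to $\mathbb R^k$ by $h(x)=h([x]^+)$. The extension is convex, nondecreasing and lower semicontinuous. It therefore has an affine minorant $h_0+\langle g,x-z\rangle$ with $g\ge0$ and

$$h_0>\tfrac\kappa2\big(h(u)+h(v)\big).\tag{4}$$

Let $a=\langle g,[u-v]^+\rangle$ and $b=\langle g,[v-u]^+\rangle$. The minorant is smaller than $h_0$ at both $u$ and $v$. This gives $|a-b|<\frac2\kappa(a+b)$, and hence

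$$\min\{a,b\}>\frac{a+b}2\Big(1-\frac2\kappa\Big)>0 .$$

Let $o=\min\{u,v\}$. For $x\ge o$, define

$$s^+(x)=\frac1a\sum_{n:u_n>v_n}g_n(x_n-o_n),\qquad s^-(x)=\frac1b\sum_{n:v_n>u_n}g_n(x_n-o_n).$$

Since $z-o=(\frac12+\frac1\kappa)|u-v|$, the minorant gives

$$h(x)\ge h_0+\frac{a+b}2\Big[\Big(1-\frac2\kappa\Big)\big(s^+(x)+s^-(x)\big)-\Big(1+\frac2\kappa\Big)\Big].$$

Write $s_i^\pm=s^\pm(x^{(i)})$ and $Z=\sum_i(s_i^++s_i^-)$. Summing over the blocks, we obtain

$$Z\ge m(1+8/\kappa)\quad\Longrightarrow\quad\sum_ih(x^{(i)})\ge mh_0.\tag{5}$$

**The instance:** There are vectors $H_1,\dots,H_J\in\{\pm1\}^m$ such that

$$\Big\|\sum_j\lambda_jH_j\Big\|_1\ge\frac m2\|\lambda\|_2\quad\text{for all }\lambda\in\mathbb R^J.\tag{6}$$

To see this, draw the entries independently and uniformly. For a unit vector $\lambda$, the mean of $\frac1m\|\sum_j\lambda_jH_j\|_1$ is at least $1/\sqrt2$ by Khintchine's inequality [13]. By symmetrization and contraction [14], the expected largest shortfall from this mean, over all unit vectors, is at most $2\sqrt{J/m}\le0.2$. This proves (6).

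Let $\beta=1/(2\sqrt J)$, so that $\beta\ge16/\kappa$. By (6) and the minimax theorem, for each $\sigma\in\{\pm1\}^J$ there is $\xi\in[-1,1]^m$ with

$$\sigma_j\langle H_j,\xi\rangle\ge m\beta\quad\text{for all }j.\tag{7}$$

In each block, let $w_n$ be the coefficient of $x_n$ in $s^++s^-$, plus $1/\|u-v\|_1$. Let $c=\beta/(4(K+1)h_0)$. The input has $L$ phases, each phase has $J$ episodes, and each episode has $K+1$ slots. The $j$-th episode of a phase draws a fresh uniform sign $\sigma_j$. All of its slots impose $x^{(i)}\ge o$ for every $i$, together with

$$\sum_{i:\sigma_jH_{ji}=1}s_i^++\sum_{i:\sigma_jH_{ji}=-1}s_i^-\ \ge\ \frac m2(1+\beta).\tag{8}$$

These are covering constraints.

**Offline cost:** In each phase, take $\xi$ from (7) and hold $x^{(i)}=\frac{1+\xi_i}2u+\frac{1-\xi_i}2v$. Then $s_i^\pm=(1\pm\xi_i)/2$, so (8) holds. Apart from the one-time cost $m\|o\|$, the switching cost is at most $2m$ per phase. By (4), the service cost per phase is at most $Jm\beta/(2\kappa)\le m$. Thus $\mathrm{OPT}\le3mL+m\|o\|$.

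**Online cost:** Consider any episode other than the last two. If $Z>m(1+\beta/2)$ in all of its slots, then by (5) its service cost is at least $m\beta/4$.

Otherwise, let $t$ be its first slot with $Z\le m(1+\beta/2)$. The sign drawn two episodes later is independent of all decisions in the present episode. The two possible left-hand sides of that later constraint (8) add up to $Z$. Hence the conditional expectation of its left-hand side at time $t$ is at most $\frac m2(1+\beta/2)$. Meeting the constraint therefore requires an expected switching cost of at least $m\beta/4$, paid after slot $t$ and by the first slot of that later episode.

Each slot is charged by at most two episodes. The expected total cost is thus at least $(LJ-2)m\beta/8$. Letting $L\to\infty$ gives $\mathrm{CR}\ge J\beta/24=\sqrt J/48$. □

The proof does not need an infinite coefficient ratio. Adding $\frac1{J(K+1)}\sum_i\|[x^{(i)}-o]^+\|$ to every $f_t$ makes $r_{\rm co}\le J(K+1)$, and it raises the offline cost by at most $2m$ per phase.

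## IV. Tail Regularization With Look-Ahead (TRLA)

The regularizers of [1] and [3] change $x_n$ at a rate roughly proportional to $x_n$. This suits linear costs, for which the origin is special. As explained in [6], convex costs let the adversary replay a hard instance around any point and at any scale. We therefore regularize probabilities, whose range is the same at every location and scale.

From now on, we rescale the variables so that $w_n=1$. Suppose that all terms have index at most $\kappa<\infty$, and set

$$\epsilon=\frac1{6\kappa},\qquad\alpha=\frac{\epsilon}{\ln(2d)},\qquad c_n=e^{3\epsilon}\ \text{ for all }n.\tag{9}$$

We first describe a subroutine $\mathrm{TR}(G)$, which works in the box $[0,G]^N$ and uses no look-ahead. A *tail* is a triple $j=(n,\ell,\pm)$ with $\ell\in[0,G)$. It stands for one of the events

$$E_{n,\ell,+}=\{y:y_n>\ell\},\qquad E_{n,\ell,-}=\{y:y_n\le\ell\}.$$

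The notation $\int\cdot\,dj$ means summing over $n$ and the sign, and integrating over $\ell$.

For each tail we keep an estimate $q_j(t)\in[0,1]$ of its probability, starting from $q_j(0)=\mathbf 1\{0\in E_j\}$. When the true probability is $p$, an estimate $q$ is moved to the nearest point of $[p,e^\epsilon p]$, namely

$$\Pi(q,p)=\min\{\max\{q,p\},\,e^\epsilon p\}.$$

The regularization term is

$$\Gamma(p;q)=\int_q^p\big(\Pi(q,s)^\alpha-q^\alpha\big)\,ds .$$

It is convex and continuously differentiable in $p$, with derivative bounded by 1 in absolute value. It vanishes whenever the estimate need not move.

At time $t$, the subroutine chooses a probability distribution on $[0,G]^N$,

$$\mu_t\in\arg\min_\mu\Big\{\mathbb E_\mu f_t+\int\Gamma\big(\mu(E_j);q_j(t-1)\big)\,dj\Big\},\tag{10}$$

breaking ties by a fixed rule. The objective is weakly lower semicontinuous on a compact set, so a minimizer exists. Its value is finite if $f_t$ is finite somewhere in the box. The subroutine then sets

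$$q_j(t)=\Pi\big(q_j(t-1),\mu_t(E_j)\big).\tag{11}$$

With $z_j(t)=q_j(t)^{1+\alpha}$, its output is

$$\hat x_n(t)=\int_0^G\psi_{n,\ell}(t)\,d\ell,\qquad\psi_{n,\ell}=\frac{c_nz_{n,\ell,+}}{c_nz_{n,\ell,+}+z_{n,\ell,-}}.\tag{12}$$

Formula (12) imitates the identity $\mathbb EY=\int_0^G\Pr(Y>\ell)\,d\ell$, with the odds tilted slightly upward. It gives $\hat x(0)=0$. The distribution $\mu_t$ may change greatly between slots, but the output moves only when an estimate moves.

TRLA uses these outputs as anchors at the boundaries of episodes. For $\tau=0,\dots,K$, version $\tau$ divides time into episodes of $K+1$ slots that start at times congruent to $\tau$ modulo $K+1$. Episodes are truncated to $[1,T]$. At the start of an episode $[t_1,t_2]$, the version solves

$$\begin{aligned}\min_{x(t_1),\dots,x(t_2)}\ \ &W(\hat x(t_1-1),x(t_1))+\sum_{t=t_1}^{t_2}f_t(x(t))\\&+\sum_{t=t_1+1}^{t_2}W(x(t-1),x(t))+W(x(t_2),\hat x(t_2)).\end{aligned}\tag{13}$$

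The last term is dropped if the end of the input cuts the episode short. The anchor $\hat x(t_2)$ is available at time $t_1$ because $t_2\le t_1+K$.

---

**Algorithm 1** Tail Regularization With Look-Ahead (TRLA)

**Parameters:** $\epsilon$, $\alpha$ and $c_n$ as in (9).

**For** $t=1,\dots,T$:

*Step 1:* For each newly visible slot $s$, let $G(s)$ be the least integer power of two that is at least $\mathrm{OPT}(s)$. Let $\hat x(s)$ and $\mu_s$ be those of $\mathrm{TR}(G(s))$ run on $f_1,\dots,f_s$. If $\mathrm{OPT}(s)=0$, let $\hat x(s)=0$ and let $\mu_s$ be the point mass at $0$.

*Step 2:* Each version $\tau$ whose episode starts at $t$ solves (13), obtaining its decisions $x^{(\tau)}$ for that episode.

*Step 3:* Output $x(t)=\frac1{K+1}\sum_{\tau=0}^Kx^{(\tau)}(t)$.

---

TRLA is deterministic and needs neither $r_{\rm co}$ nor $T$ in advance. Problem (10) is convex but infinite-dimensional, and we make no claim about running time.

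## V. Competitive Analysis

*Theorem 2:* Suppose that every term has sharing index at most $\kappa$ and depends on at most $d$ variables. For every $K\ge0$,

$$\mathrm{CR}^{\rm TRLA}\le\min\Big\{1+\frac{68\,r_{\rm co}}{K+1},\ \ C\kappa^2\ln(2d)\Big\},\tag{14}$$

where $C$ is an absolute constant.

We draw three conclusions before giving the proof.

(i) *A dichotomy.* Fix $K$ and any nondecreasing term $h$. Consider the inputs built from covering constraints, linear costs and nonnegative combinations of copies of $h$. If $\kappa(h)<\infty$, the optimal competitive ratio is $\Theta(\log N)$, by (2) and (14). Otherwise it is $\Omega(\sqrt N)$, by Theorem 1. The constants may depend on $h$.

(ii) *Optimality for index 2.* For the costs in the first three rows of Table I, combined in any way, (14) matches (2). The optimal ratio is $1+\Theta(\min\{\log N,r_{\rm co}/(K+1)\})$. For linear costs with known $r_{\rm co}$, this order is also attained by the better of [2] and [3]. Theorem 2 shows that the whole larger class is no harder.

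(iii) *Data centers.* In the right-sizing model of Albers and Quedenfeld [15], a load is split among $N$ server types. Giving load $\lambda_n$ to $x_n$ servers costs $x_n\phi_{t,n}(\lambda_n/x_n)$, where $\phi_{t,n}$ is convex and increasing. The cost of the best split equals the idle cost $\sum_n\phi_{t,n}(0)x_n$ plus a nonnegative, nonincreasing convex function. The fractional problem is therefore $O(\log N)$-competitive. The bound quoted for it in [15] is $N+1$.

The proof of Theorem 2 has three steps. The first shows that the distributions are cheap and that the output moves little. The second shows that the output nearly equals a mean. The third converts this into a bound on the service cost.

**Step-1 (Bounding the expected cost and the movement):**

*Lemma 1:* Let $\alpha,\epsilon\in(0,1]$ and $c_n\in[\frac12,2]$. For every trajectory $y(1),\dots,y(t')$ in $[0,G]^N$ of finite cost, $\mathrm{TR}(G)$ satisfies

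$$\sum_{t\le t'}\mathbb E_{\mu_t}f_t\le4\,\mathrm{Cost}(y),\tag{15}$$

$$\sum_{t\le t'}\|\hat x(t)-\hat x(t-1)\|\le4\sum_{t\le t'}\int|z_j(t)-z_j(t-1)|\,dj\le\frac{128}{\alpha\epsilon}\mathrm{Cost}(y).\tag{16}$$

The proof is in Appendix A. It uses only the optimality condition of (10).

**Step-2 (Realizing the powered tails by one distribution):** Lemma 1 controls the movement of $q_j^{1+\alpha}$ rather than that of $q_j$, which is why (12) uses powers. But then (12) discounts rare events separately in each coordinate, and it is not clear that the result satisfies any joint constraint. The next lemma shows that these discounts come, approximately, from a single reweighting of $\mu_t$. For $c>0$, let

$$\varphi_c(P)=\frac{cP}{cP+1-P},$$

the probability whose odds are $c$ times those of $P$.

*Lemma 2:* Let $\epsilon\le1/12$ and $\alpha=\epsilon/\ln(2d)$. For every $t$ and every nonempty set $S$ of at most $d$ variables, there is a probability distribution $Q\le2\mu_t$ with the following property. For all $n\in S$ and all $\ell$, the tail $P=Q(E_{n,\ell,+})$ satisfies

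$$\varphi_{c_ne^{-3\epsilon}}(P)\le\psi_{n,\ell}(t)\le\varphi_{c_ne^{3\epsilon}}(P).\tag{17}$$

The proof, in Appendix B, weights each outcome by the $\alpha$-th power of its most extreme quantile. This loses a factor $(2d)^\alpha=e^\epsilon$, which is the only source of the logarithm in (14).

**Step-3 (Bounding the service cost):**

*Lemma 3:* With the parameters (9), for every $t$ and every $y\in\mathbb R_+^N$,

$$f_t(\hat x(t))\le2\kappa\,\mathbb E_{\mu_t}f_t,\qquad\|\hat x(t)-y\|\le4\,\mathbb E_{Y\sim\mu_t}\|Y-y\|.$$

*Proof:* Take a term $h$ of $f_t$, and apply Lemma 2 to a set $S$ containing its variables. Let $Y,Y'$ be independent with law $Q$. By (17),

$$P\le\psi_{n,\ell}\le\varphi_{e^{1/\kappa}}(P)\le P+(e^{1/\kappa}-1)P(1-P)\le P+\tfrac2\kappa P(1-P).$$

We have $\int P\,d\ell=\mathbb EY_n$ and $\int2P(1-P)\,d\ell=\mathbb E|Y_n-Y_n'|$. Therefore

$$\mathbb EY_n\le\hat x_n(t)\le\mathbb EY_n+\tfrac1\kappa\mathbb E|Y_n-Y_n'|\quad\text{for all }n\in S.\tag{18}$$

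Choose $\theta_n\in[0,1]$ with $\hat x_n(t)=\mathbb EY_n+\frac{\theta_n}\kappa\mathbb E|Y_n-Y'_n|$. Let $\Delta_n=\frac{\theta_n}\kappa|Y_n-Y_n'|$ for $n\in S$, and $\Delta_n=0$ otherwise. By Jensen's inequality and (3),

$$h(\hat x(t))\le\mathbb E\,h\Big(\frac{Y+Y'}2+\Delta\Big)\le\kappa\,\mathbb E_Qh\le2\kappa\,\mathbb E_{\mu_t}h .$$

Summing over the terms gives the first claim. For the second, (18) with $S=\{n\}$ gives

$$|\hat x_n(t)-y_n|\le(1+\tfrac2\kappa)\,\mathbb E_Q|Y_n-y_n|\le4\,\mathbb E_{\mu_t}|Y_n-y_n| .$$

Summing over $n$ completes the proof. □

*Proof of Theorem 2:* For each value $G$ used in Step 1 of Algorithm 1, let $t_G$ be the last slot with $G(t_G)=G$. An optimal solution for the first $t_G$ slots costs at most $G$, so it stays in $[0,G]^N$. We apply Lemma 1 to $\mathrm{TR}(G)$ with this trajectory.

The values of $G$ sum to at most $4\,\mathrm{OPT}$. In slots with $\mathrm{OPT}(t)=0$ we have $f_t(0)=0$, and Lemma 3 holds trivially. Hence

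$$\sum_t\mathbb E_{\mu_t}f_t\le16\,\mathrm{OPT}.\tag{19}$$

When a new value of $G$ is adopted at time $t$, the anchors pay a switching cost of at most $\|\hat x(t)\|$. This is at most the movement of the new subroutine up to time $t$. By (16), (19) and Lemma 3,

$$\mathrm{Cost}(\hat x)\le\Big(32\kappa+\frac{512}{\alpha\epsilon}\Big)\mathrm{OPT}\le C\kappa^2\ln(2d)\,\mathrm{OPT}.\tag{20}$$

Let $V_\tau$ be the sum of the optimal values of (13) over the episodes of version $\tau$. The triangle inequality gives $\mathrm{Cost}(x^{(\tau)})\le V_\tau$. By convexity, TRLA costs at most $\frac1{K+1}\sum_\tau V_\tau$. We bound $V_\tau$ in two ways.

i. Substituting the anchors into (13) gives $V_\tau\le\mathrm{Cost}(\hat x)$. With (20), this proves the second bound in (14).

ii. Substituting an optimal offline trajectory $y$ gives $V_\tau\le\mathrm{OPT}+\sum_t\|\hat x(t)-y(t)\|$, where the sum is over the slots $t\equiv\tau-1$ modulo $K+1$. Each slot occurs for exactly one $\tau$. By Lemma 3, (1) and (19),

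$$\sum_{t=1}^T\|\hat x(t)-y(t)\|\le4r_{\rm co}\sum_{t=1}^T\big(\mathbb E_{\mu_t}f_t+f_t(y(t))\big)\le68\,r_{\rm co}\,\mathrm{OPT}.$$

This proves the first bound in (14). □

## VI. Tightening the Dependence on the Sharing Index

Theorem 2 is quadratic in $\kappa$, while Theorem 1 is linear. The extra factor arises because Lemma 2 needs $\alpha$ to be proportional to $\epsilon$. If the horizon is known, we can avoid that lemma by paying directly for the movement of very small tails.

*Theorem 3:* If every term has index at most $\kappa$ and $T$ is known, a variant of TRLA has

$$\mathrm{CR}\le\min\Big\{1+\frac{68\,r_{\rm co}}{K+1},\ \ C'\kappa\ln(3NT)\Big\},$$

where $C'$ is an absolute constant.

Thus, once the number of blocks is of order $\kappa^2$, Theorem 1 is tight up to the factor $\ln(3NT)$ for every nondecreasing term of finite index.

*Proof:* Keep $\epsilon$ and $c_n$ as in (9). Set $\delta=1/(3NT)$ and $\alpha=1/\ln(1/\delta)$, and use $q$ in place of $z$ in (12).

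Since $\mu_t(E_j)\le q_j(t)\le e^\epsilon\mu_t(E_j)$, inequality (17) now holds with $Q=\mu_t$. Lemma 3 therefore remains valid.

The function $s^{1+\alpha}$ has slope at least $\delta^\alpha=1/e$ on $[\delta,1]$. Hence

$$|q_j(t)-q_j(t-1)|\le e\,|z_j(t)-z_j(t-1)|+\delta .$$

The bounds of Lemma 1 on $\mu_t$ and $z$ do not involve the output rule, and the tails have total measure $2NG$. Up to time $t_G$, the total variation of $q$ is therefore at most $(32e/(\alpha\epsilon)+1)G$. As in Appendix A, the output moves at most four times this amount. Since $1/(\alpha\epsilon)=6\kappa\ln(3NT)$, the rest of the proof of Theorem 2 gives the claim. □

## VII. Generalization

We now extend Theorem 2 in two directions.

First, resources often depend on other resources, through constraints such as $x_i\le\sum_nb_nx_n$. These constraints are not monotone, and their index can be infinite. Suppose that the variables are partitioned in advance into tiers $1,\dots,D$. A *dependency term* has one distinguished variable, on which it may depend arbitrarily. It is nonincreasing in its other variables, all of which lie in higher tiers. Dependency terms may change freely over time.

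Second, we can exchange the roles of covering and packing. Define the *reversed index* by replacing $+\Delta$ with $-\Delta$ in (3). Define *reversed dependency terms* by replacing "nonincreasing" with "nondecreasing". All nondecreasing terms, and all terms in one variable, have reversed index 2.

*Theorem 4:* In each of the following cases, TRLA with suitable parameters satisfies (14) with $\kappa D$ in place of $\kappa$.

(a) Every term has index at most $\kappa$ or is a dependency term.

(b) Every term has reversed index at most $\kappa$ or is a reversed dependency term.

With $D=1$, part (b) gives ratio $O(\log N)$ under arbitrary time-varying sum-capacity constraints, provided that demands and shortage penalties concern individual variables. With more tiers, it also covers hosting constraints $\sum_na_nx_n\le x_i$. Sum-capacity constraints are thus tractable without joint covering constraints, and Theorem 1 shows that the combination of the two is hard.

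*Proof:* (a) Set $\epsilon=1/(6\kappa D)$ and $\alpha=\epsilon/\ln(2d)$. For a variable $n$ in tier $k$, set $c_n=e^{(6k-3)\epsilon}$. Lemma 2 gives

$$\varphi_{e^{6(k-1)\epsilon}}(P)\le\psi_{n,\ell}\le\varphi_{e^{6k\epsilon}}(P).\tag{21}$$

Since $6k\epsilon\le1/\kappa$, inequality (18) still holds. It remains to bound a dependency term $h$.

Let its distinguished variable $i$ lie in tier $k$, and let $c=e^{6k\epsilon}<2$. Take $Q$ from Lemma 2 for the variables of $h$. Let $U$ be a uniform quantile variable of $Y_i$ under $Q$, as defined in Appendix B. Let $Q_1$ be the law of $Y$ after reweighting by $\varphi_c'(1-U)$.

The function $\varphi_c$ is concave with slope at most $c$. Hence $Q_1\le2Q$, and $Q_1(E)\le\varphi_c(Q(E))$ for every event $E$, with equality for the upper tails of $Y_i$. By (21),

$$\mathbb E_QY_i\le\hat x_i\le\mathbb E_{Q_1}Y_i,\qquad\max\{\mathbb E_QY_n,\mathbb E_{Q_1}Y_n\}\le\hat x_n$$

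for every other variable $n$ of $h$. Some mixture $Q'$ of $Q$ and $Q_1$ therefore has $\mathbb E_{Q'}Y_i=\hat x_i$, and $\mathbb E_{Q'}Y_n\le\hat x_n$ for those $n$. It follows that

$$h(\hat x)\le h(\mathbb E_{Q'}Y)\le\mathbb E_{Q'}h\le4\,\mathbb E_{\mu_t}h\le2\kappa\,\mathbb E_{\mu_t}h .$$

Thus Lemma 3 holds, and the proof of Theorem 2 applies with the new $\epsilon$ and $\alpha$.

(b) Replace each $c_n$ by $1/c_n$. Lemmas 1 and 2 allow this choice. Since $1-\varphi_{1/c}(P)=\varphi_c(1-P)$, the proofs of Lemma 3 and of part (a) apply to the reflected coordinates $G-y_n$. □

## VIII. Conclusion and Future Work

The sharing index determines which nondecreasing convex service costs admit logarithmic competitive ratios under covering constraints. For separable convex costs, time-varying capacities, monotone norms and monotone submodular convex costs, TRLA attains the optimal order in the problem size, the coefficient ratio and the look-ahead simultaneously.

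Three questions remain open. First, on unbounded horizons our bounds leave a gap between $\kappa$ and $\kappa^2\log N$. Second, we do not know whether the dependence on the number of tiers in Theorem 4 is necessary, or whether cyclic dependencies can be allowed. Third, it would be useful to replace (10) by a program that can be solved in polynomial time.

## Appendix A: Proof of Lemma 1

Let $y(0)=0$, and define

$$p_j(t)=\mu_t(E_j),\qquad\chi_j(t)=\mathbf 1\{y(t)\in E_j\},\qquad\gamma_j(t)=q_j(t)^\alpha-q_j(t-1)^\alpha .$$

By (11), $\gamma_j(t)$ is the derivative of $\Gamma(\cdot\,;q_j(t-1))$ at $p_j(t)$. Moving $\mu_t$ toward the point mass at $y(t)$ cannot decrease the objective of (10). Differentiating along this segment, by dominated convergence, gives

$$\mathbb E_{\mu_t}f_t+\int\gamma_j(t)p_j(t)\,dj\le f_t(y(t))+\int\gamma_j(t)\chi_j(t)\,dj.\tag{22}$$

Let $\rho=\alpha/(1+\alpha)$ and $\Delta z_j(t)=z_j(t)-z_j(t-1)$. Whether the estimate rises or falls,

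$$\gamma_j(t)q_j(t)\ge\int_{q_j(t-1)}^{q_j(t)}s\,d(s^\alpha)=\rho\,\Delta z_j(t).$$

If it rises, then $p_j(t)=q_j(t)$. If it falls, then $p_j(t)=e^{-\epsilon}q_j(t)$. Since $1-e^{-\epsilon}\ge\epsilon/2$, in all cases

$$\gamma_j(t)p_j(t)\ge\rho\,\Delta z_j(t)+\frac{\epsilon\rho}2[-\Delta z_j(t)]^+.\tag{23}$$

For $\chi\in\{0,1\}$ and $q\in[0,1]$, define the potential

$$B(\chi,q)=\chi\,(1-\rho-q^\alpha)+\rho\,q^{1+\alpha}.$$

It is nonnegative by the weighted AM–GM inequality. It also satisfies $B(\chi,\chi)=0$ and $|B(1,q)-B(0,q)|\le1$. Therefore

$$\begin{aligned}\gamma_j(t)\chi_j(t)-\rho\,\Delta z_j(t)&=B(\chi_j(t),q_j(t-1))-B(\chi_j(t),q_j(t))\\&\le B_j(t-1)-B_j(t)+|\chi_j(t)-\chi_j(t-1)|,\end{aligned}\tag{24}$$

where $B_j(t)=B(\chi_j(t),q_j(t))$ and $B_j(0)=0$.

We have $\int|\chi_j(t)-\chi_j(t-1)|\,dj=2\|y(t)-y(t-1)\|$. The trajectory $y$ starts at $0$ and stays nonnegative, so its total movement is at most twice its switching cost. Combining (22)–(24) and summing over $t$ yields

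$$\sum_{t\le t'}\mathbb E_{\mu_t}f_t+\frac{\epsilon\rho}2\sum_{t\le t'}\int[-\Delta z_j(t)]^+dj+\int B_j(t')\,dj\le4\,\mathrm{Cost}(y).\tag{25}$$

This proves (15).

Next, $z_j(t')\le\chi_j(t')+B_j(t')/\rho$, as one checks for each value of $\chi_j(t')$. Also $\int\chi_j(t')\,dj=NG=\int z_j(0)\,dj$. Hence, by (25) and $\rho\ge\alpha/2$,

$$\begin{aligned}\sum_{t\le t'}\int|\Delta z_j(t)|\,dj&=2\sum_{t\le t'}\int[-\Delta z_j(t)]^+dj+\int\big(z_j(t')-z_j(0)\big)\,dj\\&\le\frac4{\epsilon\rho}\cdot4\,\mathrm{Cost}(y)\le\frac{32}{\alpha\epsilon}\mathrm{Cost}(y).\end{aligned}$$

Finally, $q_{n,\ell,+}+q_{n,\ell,-}\ge1$, so $z_{n,\ell,+}+z_{n,\ell,-}\ge2^{-\alpha}\ge\frac12$. For $c\in[\frac12,2]$, both partial derivatives of $ca/(ca+b)$ are at most 4 in absolute value on the convex set $\{a,b\ge0,\ a+b\ge\frac12\}$. With (12), this proves (16). ∎

## Appendix B: Proof of Lemma 2

Let $Y\sim\mu_t$, and let $F_n$ be the distribution function of $Y_n$. With $\xi$ uniform on $[0,1]$ and independent of $Y$, define the quantile variables

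$$U_n=F_n(Y_n-)+\xi\,\big(F_n(Y_n)-F_n(Y_n-)\big).$$

Each $U_n$ is uniform on $[0,1]$. For each $\ell$, the events $\{Y_n\le\ell\}$ and $\{U_n\le F_n(\ell)\}$ agree almost surely. Let

$$V=\min_{n\in S}\min\{U_n,1-U_n\},\qquad\nu(E)=(1+\alpha)\,\mathbb E\big[V^\alpha\,\mathbf 1\{Y\in E\}\big].$$

Let $Q$ be $\nu$ normalized to a probability distribution.

By the union bound, $\Pr(V\le s)\le2ds$. The $s$-quantile of $V$ is therefore at least $s/(2d)$. Hence every event $E$ with $\mu_t(E)=p$ satisfies

$$\nu(E)\ge(1+\alpha)\int_0^p\Big(\frac s{2d}\Big)^\alpha ds=e^{-\epsilon}p^{1+\alpha}.\tag{26}$$

Taking $p=1$ and using $V\le1$ gives $Q\le(1+\alpha)e^\epsilon\mu_t\le2\mu_t$.

Now let $E_j$ be a tail of a variable $n\in S$, with $\mu_t(E_j)=p$. On a lower tail we have $V\le U_n\le p$, and on an upper tail we have $V\le1-U_n\le p$. In both cases,

$$\nu(E_j)\le(1+\alpha)\int_0^ps^\alpha\,ds=p^{1+\alpha}.\tag{27}$$

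By (11) and $\alpha\le1$, we have $p^{1+\alpha}\le z_j(t)\le e^{2\epsilon}p^{1+\alpha}$. Together with (26) and (27), this gives

$$\nu(E_j)\le z_j(t)\le e^{3\epsilon}\nu(E_j).$$

These bounds hold for both $E_{n,\ell,+}$ and its complement $E_{n,\ell,-}$, whose $\nu$-measures are proportional to $P$ and $1-P$. Substituting them into (12) yields (17). ∎
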